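# CRITICAL EXPONENTS FOR VANISHING RESOLVENT PARAMETERS IN EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann-type scheme of Tada and Takahashi, with the summable Lipschitzian error of He and Gu, for a monotone equilibrium problem and a nonexpansive mapping having a common solution in a Hilbert space. The Mann weights lie in a compact subinterval of $(0,1)$. We show that weak convergence persists when the usual condition $\liminf r_n>0$ on the resolvent parameters is weakened to boundedness of $r_{n+1}^{-4}-r_n^{-4}$. For $r_n=n^{-\theta}$, the scheme converges weakly to a solution for all data if and only if $\theta\le 1/4$, whereas the critical exponent in finite dimensions is $1/2$. If the same parameters are held constant on dyadic intervals, the critical exponent is $1/8$. Finally, weak convergence can fail for nonincreasing parameters that tend to zero arbitrarily slowly.

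*Mathematics Subject Classification.* 47H05; 47H09; 47J25.

*Key words and phrases.* Weak convergence; Mann iteration; Vanishing resolvent parameters; Equilibrium problem.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T\colon K\to K$ is *nonexpansive* when $\|Tx-Ty\|\le\|x-y\|$ on $K$, and $F(T)$ is its fixed point set. Given $F\colon K\times K\to\mathbf R$, we write $EP(F)$ for the set of $x\in K$ with

$$F(x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$

We always assume that $F$ satisfies the standard conditions (A1)–(A4) of Section 2 and that $\Omega:=F(T)\cap EP(F)\neq\emptyset$.

Tada and Takahashi [11] approximated a point of $\Omega$ in the weak topology by

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)TT_{r_n}x_n,\tag{1.2}$$

where $T_r$ is the resolvent of $F$. Building on Yamada [13] and Wang [12], He and Gu [9] added an error term given by an $L$-Lipschitzian mapping $G\colon K\to H$.

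**Algorithm 1.1** ([9, Algorithm 1.2]).

$$\begin{aligned}&x_1\in H;\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in K;\\&x_{n+1}=\alpha_nx_n+(1-\alpha_n)\big(Tu_n-\lambda_{n+1}\mu G(Tu_n)\big),\end{aligned}\tag{1.3}$$

where $u_n\in K$, $\mu>0$, $r_n>0$ and

- (C1) $0<\alpha\le\alpha_n\le\beta<1$;
- (C2) $\lambda_n\ge0$ and $\sum_n\lambda_n<\infty$.

Both [11] and [9] prove weak convergence under $\liminf_nr_n>0$. He and Gu also study a viscosity scheme, for which they require in addition $|r_{n+1}-r_n|\to0$, and they point out that the two sets of conditions differ. This leads to our question: *if $r_n$ may tend to zero in (1.3), is convergence decided by the size of $r_n$ or by its increments?*

Call $\{r_n\}$ *admissible* if $\{x_n\}$ and $\{u_n\}$ converge weakly to a point of $\Omega$ for every choice of the space and of the remaining data above.

Earlier work suggests that size should decide. Brézis and Lions [3] proved weak convergence of the proximal point algorithm whenever $\sum r_n^2=\infty$. The same condition suffices for (1.3) in finite dimensions (Remark 3.6). For viscosity iterations, the recent preprint [14] admits vanishing $r_n$ under a smallness condition on the ratio of the viscosity weight to a power of $r_n$.

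We show that in infinite dimensions the increments matter as well.

1. The sequence $\{r_n\}$ is admissible if $\sup_n|r_{n+1}^{-4}-r_n^{-4}|<\infty$ (Theorem 3.1). This includes every sequence with $\liminf_n r_n>0$.
2. A nonincreasing admissible sequence satisfies $\liminf_nn^{1/4}r_n>0$ (Theorem 3.2). In particular, $n^{-\theta}$ with $\theta>0$ is admissible exactly when $\theta\le1/4$.
3. The sequence $2^{-\theta\lfloor\log_2n\rfloor}$, which is within a constant factor of $n^{-\theta}$, is admissible exactly when $\theta\le1/8$ (Theorem 3.4).
4. Above any positive null sequence there is a nonincreasing inadmissible sequence with $r_{n+1}/r_n\to1$ (Theorem 3.5).

**Remark 1.1.** The positive results adapt the familiar argument that a monotone square-summable residual is $o(n^{-1/2})$; see [6]. The counterexamples use the idea of moving a vector through an orthonormal sequence by slow rotations and joining the pieces by nonexpansiveness, as in Hundal [10]; see also [7, 1]. The orbits in those papers do converge weakly. Ours return infinitely often to one fixed direction, through couplings that open and close as $r_n$ decreases. The curve (2.4) is the real form of the perfect state transfer chain of [4].

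## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. The assumptions on $F$ are:

- (A1) $F(x,x)=0$ on $K$;
- (A2) $F(x,y)+F(y,x)\le0$ on $K\times K$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in K$;
- (A4) each $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([2, 5]). *For $r>0$ and $x\in H$ there is a unique $T_rx\in K$ such that $F(T_rx,y)+r^{-1}\langle y-T_rx,T_rx-x\rangle\ge0$ for all $y\in K$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(F)$.*

Hence $I-T_r$ is nonexpansive. The definition also gives $T_rx=T_s\big(T_rx+\frac sr(x-T_rx)\big)$, so

$$\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|.\tag{2.1}$$

**Lemma 2.2** (demiclosedness [8]). *If $u_n\in K$, $u_n\rightharpoonup z$ and $u_n-Tu_n\to0$, then $z\in F(T)$.*

Put $h_n=1-\alpha_n$ and $U_n=(1-h_n)I+h_nTT_{r_n}$. An *exact orbit* is a sequence $\{x_n\}_{n\ge m}$, starting at any index $m$, with $x_{n+1}=U_nx_n$. For such an orbit set

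$$u_n=T_{r_n}x_n,\qquad d_n=\|x_n-u_n\|,\qquad w_n=\|x_n-Tu_n\|.$$

**Lemma 2.3.** *Let $p\in\Omega$. Along an exact orbit, $\|x_n-p\|$ is nonincreasing, $\sum(d_n+w_n)^2<\infty$, and*

$$d_n^2\le2\|x_m-p\|\,w_n,\tag{2.2}$$

$$w_{n+1}\le w_n+|1-r_{n+1}/r_n|\,(d_n+w_n).\tag{2.3}$$

*Proof.* Firm nonexpansiveness gives $\|Tu_n-p\|^2\le\|x_n-p\|^2-d_n^2$. Therefore

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-h_nd_n^2-h_n(1-h_n)w_n^2,$$

which proves the first two claims. It also gives $d_n^2\le\|x_n-p\|^2-\|Tu_n-p\|^2\le2\|x_n-p\|w_n$, which proves (2.2).

Since $\|x_{n+1}-x_n\|=h_nw_n$, we have

$$\|x_{n+1}-TT_{r_n}x_{n+1}\|\le(1-h_n)w_n+h_nw_n=w_n,\qquad\|x_{n+1}-T_{r_n}x_{n+1}\|\le d_n+w_n.$$

Now (2.3) follows from (2.1). □

**Lemma 2.4.** *If $d_n/r_n\to0$ along every exact orbit, then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 1.1 converge weakly to a point of $\Omega$.*

*Proof.* Let $z$ be a weak cluster point of an exact orbit. Since $d_n,w_n\to0$, Lemma 2.2 gives $z\in F(T)$. By (A2), $F(y,u_n)\le\|y-u_n\|d_n/r_n$, so $F(y,z)\le0$ for all $y\in K$ by (A4). For $y_t=ty+(1-t)z$ with $0<t<1$, we obtain $0=F(y_t,y_t)\le tF(y_t,y)$. Then (A3) yields $z\in EP(F)$. By Opial's lemma, every exact orbit converges weakly to a point of $\Omega$.

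Now let $\{x_n\}$ be given by (1.3), and let $p\in\Omega$. Then

$$\|x_{n+1}-U_nx_n\|\le\mu\lambda_{n+1}\big(\|G(p)\|+L\|x_n-p\|\big).$$

By (C2) and the discrete Gronwall inequality, $\{x_n\}$ is bounded, so these errors are summable. Let $\varepsilon_m$ be their sum over $n\ge m$.

The exact orbit starting from $x_m$ at index $m$ stays within $\varepsilon_m$ of $\{x_n\}$, and it has a weak limit $p_m\in\Omega$. Thus $\|p_m-p_{m'}\|\le\varepsilon_m+\varepsilon_{m'}$, and $x_n\rightharpoonup\lim_mp_m\in\Omega$. Finally, $\limsup_n\|x_n-u_n\|\le\varepsilon_m$ for every $m$, so $\{u_n\}$ has the same weak limit. □

We turn to the tools for the counterexamples. Fix $\{\alpha_n\}$ satisfying (C1), and suppose $r_n\le R$. The letter $C$ denotes constants depending only on $\beta$ and $R$.

We work in $\ell^2(S)$, where $S$ is a countable set of *sites*. The unit vectors are $e_s$, and $P$ is the cone of nonnegative vectors. To an *edge*, that is, an ordered pair $(s,s')$ of distinct sites, we attach the skew operator

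$$Wx=x_se_{s'}-x_{s'}e_s.$$

A *block* consists of distinct sites $s_0,\dots,s_N$, where $N\ge1$, and a finite interval $\mathcal I$ of iteration indices. Put

$$t_n=\sum_{j\in\mathcal I,\,j<n}h_j,\qquad\tau=1+\sum_{j\in\mathcal I}h_j,\qquad\delta=\frac\pi{2\tau},\qquad v=\delta\sqrt N.$$

We call $v$ the *speed* of the block. The edge $(s_{j-1},s_j)$, with operator $W_j$, has *nominal weight* $\kappa_j=\delta\sqrt{j(N+1-j)}$; in particular $\kappa_1=v$. Let $\Lambda=\sum_j\kappa_jW_j$ and

$$z(t)=\sum_{j=0}^N\binom Nj^{1/2}\cos^{N-j}(\delta t)\,\sin^j(\delta t)\,e_{s_j},\qquad0\le t\le\tau.\tag{2.4}$$

For $n\in\mathcal I$ write $z_n=z(t_n)$, $z_n'=z(t_n+1)$ and $\varphi_n=e^{-v(\tau-t_n)}$. If $m=1+\max\mathcal I$, then

$$\varphi_n\le e^{-(1-\beta)v(m-n)},\qquad\sum_{n\in\mathcal I}\varphi_n\le C/v.\tag{2.5}$$

**Lemma 2.5.** *The curve $z$ runs in $P$ from $e_{s_0}$ to $e_{s_N}$, and*

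$$\dot z=\Lambda z,\qquad\|\dot z\|=v,\qquad\|\ddot z\|\le2v^2,\qquad\|\Lambda\|\le\delta(N+1).$$

*If $N\ge4$ and $v\le1$, the following also hold.*

(i) *At $s_{N-2},s_{N-1},s_N$, the coordinates of $z_n$ and $z_n'$ are at most $C\varphi_n$, and those of $z_n'-z_n$ are at most $Cv\varphi_n$ in absolute value.*

(ii) *For some $n\in\mathcal I$, the coordinate of $z_n$ at $s_{N-2}$ is at least $0.45-2v$.*

*Proof.* Differentiating (2.4) gives $\dot z=\Lambda z$. Since $\Lambda$ is skew,

$$\|\dot z\|=\|\Lambda e_{s_0}\|=v,\qquad\|\ddot z\|=\|\Lambda^2e_{s_0}\|=\delta^2\sqrt{3N^2-2N}.$$

Also $\|\Lambda\|\le2\max_j\kappa_j\le\delta(N+1)$.

(i) Let $\sigma=\tau-t$ and $0\le i\le3$. We have $\sin x\le x$ and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, and $N-i\ge N/4$. Hence the coordinate of $z(t)$ at $s_{N-i}$ is at most

$$(v\sigma)^ie^{-(v\sigma)^2/8}\le Ce^{-v\sigma}.$$

The bound on differences follows from $\dot z=\Lambda z$, because $\kappa_{N-2},\kappa_{N-1},\kappa_N\le2v$.

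(ii) When $\cos^2(\delta t)=2/N$, this coordinate equals

$$\sqrt{2(N-1)/N}\,(1-2/N)^{(N-2)/2}\ge\sqrt{3/2}\,/e>0.45.$$

Every point of $[0,\tau]$ is within $2$ of some $t_n$ with $n\in\mathcal I$. □

A *stage* is a finite succession of blocks together with a number $\rho>0$. Each block after the first begins at the last site of its predecessor, and its index interval immediately follows the predecessor's. All other sites are distinct. The last block has $N\ge4$, and its site $s_{N-2}$ is called the *hub*.

Every edge of a stage receives a *weight* $g(r)=b+ar$, as follows.

- The edge leaving the hub is the *exit*. Its weight is $\kappa_{N-1}(2r/\rho-1)$.
- The first edge of each block, except the first block, is a *gate*. We require numbers $c>c'$ such that $r_n\ge c$ on the preceding block and $r_n=c'$ on the gate's own block. The weight is $v(c-r)/(c-c')$, where $v$ is the speed of that block.
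- Every other edge has constant weight equal to its nominal weight.

Let $A=\sum aW$ and $B=\sum bW$, the sums being over the edges of the stage. Let $\Gamma$ be the part of $A$ contributed by the gates. The *size* of the stage is

$$\begin{aligned}&\rho+\|A\|+\|B\|+\sum_{\text{blocks}}\big(v+|\mathcal I|v^2\big)+\sum_n\Big(r_n^2\|\Gamma^2z_n\|+r_n\|\Gamma(z_n'-z_n)\|\Big)\\&\qquad+\sum_{n\in\text{last block}}\varphi_n\Big(r_n^2+r_nv+v\Big|\frac{r_n}\rho-1\Big|+\chi_n\Big),\end{aligned}\tag{2.6}$$

where $\chi_n=1$ if $r_n>2\rho$ and $\chi_n=0$ otherwise.

By a *divergent example* we mean data for Algorithm 1.1 such that $K=H=\ell^2$, $G=0$, $F$ is a bounded skew bilinear form, $T$ is firmly nonexpansive with $T0=0$, and $\{x_n\}$ has no weak limit. Such an $F$ satisfies (A1)–(A4), and $0\in\Omega$.

**Lemma 2.6.** *There is $\varepsilon_0=\varepsilon_0(\beta,R)>0$ with the following property. Suppose the positive integers are partitioned into the index intervals of consecutive stages. Suppose the $k$th stage starts at index $n_k$ and has size at most $\varepsilon_02^{-k}/n_k$, and that $\rho_{k+1}\le\rho_k/4$. Then there is a divergent example for $\{\alpha_n\}$ and $\{r_n\}$.*

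*Proof.* We may assume $\varepsilon_0\le0.01$.

First, we define the data. Identify the last site of each stage with the first site of the next, and identify all the hubs with one site $*$. Let $A_k,B_k,\Gamma_k$ be the operators of stage $k$, and put $A=\sum A_k$ and $B=\sum B_k$. These are bounded skew operators. Define

$$F(x,y)=-\langle Ax,y\rangle,\qquad T=(I-B+N_P)^{-1},$$

where $N_P$ is the normal cone operator of $P$. Then $T_r=(I-rA)^{-1}$. Since $-B+N_P$ is maximal monotone, $T$ is firmly nonexpansive on all of $H$, and $T0=0$.

The blocks together define $z_n$ for every $n\ge1$. Take $x_1=z_1$. As each $U_n$ is nonexpansive,

$$\sup_n\|x_n-z_n\|\le\sum_n\|U_nz_n-z_{n+1}\|.\tag{2.7}$$

Second, we estimate one term of this sum. Let $n$ belong to a block of stage $k$, and write $r=r_n$. Let $\xi\le0$ be any vector vanishing on the sites of the block. Then $\xi\in N_P(z_n')$, so $z_n'=T(z_n'-Bz_n'+\xi)$. We also have

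$$T_r=I+rA+r^2T_rA^2,\qquad\|z_n-z_n'+\Lambda z_n'\|\le v^2.$$

Consequently,

$$\|TT_rz_n-z_n'\|\le v^2+r^2\|A^2z_n\|+r\|A(z_n'-z_n)\|+\|(B+rA-\Lambda)z_n'-\xi\|.\tag{2.8}$$

Moreover, $\|(1-h_n)z_n+h_nz_n'-z(t_n+h_n)\|\le v^2$. The point $z(t_n+h_n)$ equals $z_{n+1}$, except at the last index of the block, where the two are within $v$ of each other. Thus $\|U_nz_n-z_{n+1}\|$ is at most the right side of (2.8) plus $v^2$, with an extra $v$ once per block.

Third, we bound the terms of (2.8) containing $A$ alone. Let $E$ be the part of $A$ contributed by all the exits. The operators $E,\Gamma_1,\Gamma_2,\dots$ act on pairwise disjoint sets of sites. The coefficient $a_j$ of the $j$th exit satisfies $0<a_j\le\|A_j\|$, so $\sum a_j\le1$.

For a vector $y$ supported on our block,

$$Ay=\Gamma_ky+Ey,\qquad A^2y=\Gamma_k^2y+E^2y.$$

Here $Ey=0$ unless the block is the last of its stage. In that case $\|E^2y\|\le\|Ey\|\le|y_{s_{N-2}}|+|y_{s_{N-1}}|$. By Lemma 2.5(i), the two middle terms of (2.8) are therefore bounded by $C$ times the corresponding terms of (2.6).

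Fourth, we choose $\xi$. We have $B+rA=\sum g(r)W$. Every edge of the block has its nominal weight at $r=r_n$, except possibly the exit. The exit contributes at most $Cv|r/\rho_k-1|\varphi_n$ to the last term of (2.8).

Every other edge that meets the block has exactly one end in it. Its contribution $g(r)Wz_n'$ is a multiple of the unit vector at the other end. This multiple is nonpositive if the edge enters the block and $g(r)\ge0$, or if it leaves the block and $g(r)\le0$. We put all such contributions into $\xi$. The edges to consider are these.

- The edge entering $s_0$, and the edges of other stages entering $*$, have positive weight. This remains true when the edge entering $s_0$ is a gate, since $r_n$ is then below that gate's value $c'$.
- The edge leaving $s_N$ is either a gate with $g(r)\le0$ or the first edge of stage $k+1$. In the latter case its weight is at most $\|B_{k+1}\|$.
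- The exit of stage $j\ne k$ has weight $a_j(r-\rho_j/2)\le Ra_j$. It meets only last blocks. If $j<k$ and $r\le2\rho_k$, this weight is nonpositive.

With this choice of $\xi$, the last term of (2.8) is at most

$$C\varphi_n\big(v|r/\rho_k-1|+\chi_n\big)+C\sum_{j>k}\big(\|A_j\|+\|B_j\|\big),$$

and the first summand occurs only in the last block of the stage.

Finally, stage $k$ has fewer than $n_{k+1}$ indices. Its total contribution to (2.7) is thus at most $C\varepsilon_02^{-k}$. For small $\varepsilon_0$ we obtain $\sup_n\|x_n-z_n\|\le0.1$.

At the first index of each stage, $\langle z_n,e_*\rangle=0$. By Lemma 2.5(ii), $\langle z_n,e_*\rangle\ge0.4$ at some index of each stage. Hence $\langle x_n,e_*\rangle$ does not converge. □

Since $\rho$ is part of the size, the stages required in Lemma 2.6 can be chosen inductively whenever stages of arbitrarily small size can be started at any given index.

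## 3. Main results

We begin with the sufficient condition.

**Theorem 3.1.** *Let $T\colon K\to K$ be nonexpansive, let $F$ satisfy* (A1)–(A4), *let $G$ be Lipschitzian, and suppose $\Omega\ne\emptyset$. Assume* (C1), (C2) *and*

$$\sup_n\big|r_{n+1}^{-4}-r_n^{-4}\big|<\infty.\tag{3.1}$$

*Then the sequences $\{x_n\}$ and $\{u_n\}$ of Algorithm 1.1 converge weakly to a point of $\Omega$.*

*Proof.* Put $q_n=r_n^{-4}$. Choose $D\ge q_1$ with $|q_{n+1}-q_n|\le D$ for all $n$, so that $q_n\le Dn$. Consider an exact orbit and a large index $n$. By Lemma 2.3,

$$\eta_n:=\sum_{j\ge n/2}(d_j+w_j)^2\to0.$$

Let $\ell=\lfloor q_n/(2D)\rfloor\le n/2$. For $n-\ell\le j\le n$ we have $q_j\ge q_n/2$. Hence, for $n-\ell\le j<n$,

$$|1-r_{j+1}/r_j|=\big|1-(q_j/q_{j+1})^{1/4}\big|\le|1-q_j/q_{j+1}|\le2D/q_n.$$

Some $i\in[n-\ell,n]$ satisfies $w_i^2\le\eta_n/(\ell+1)\le2D\eta_n/q_n$. Summing (2.3) from $i$ to $n-1$ and using the Cauchy–Schwarz inequality, we get

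$$w_n\le w_i+\frac{2D}{q_n}\sqrt{\ell\,\eta_n}\le2\sqrt{2D\eta_n}\;r_n^2.$$

By (2.2), $d_n/r_n\to0$. Lemma 2.4 completes the proof. □

**Theorem 3.2.** *Let $\{r_n\}$ be nonincreasing with $\liminf_nn^{1/4}r_n=0$. Then $\{r_n\}$ is not admissible. If also $\sum r_n^2=\infty$, there is a divergent example for every $\{\alpha_n\}$ satisfying* (C1).

*Proof.* First, suppose $\sum r_n^2<\infty$. Regard $\mathbf C$ as a real Hilbert space, and take $T=I$, $G=0$ and $F(x,y)=\langle ix,y\rangle$. Then $\Omega=\{0\}$ and

$$x_{n+1}=\frac{1+i\alpha_nr_n}{1+ir_n}\,x_n.$$

So $|x_n|^2\ge|x_1|^2\prod_j(1+r_j^2)^{-1}$, and $x_n\not\to0$ when $x_1\ne0$. From now on suppose $\sum r_n^2=\infty$.

Second, we find intervals on which $r_n$ is nearly constant. Let $0<\varepsilon<1$, and take a large $n'$ with $r_{n'}\le\varepsilon(n')^{-1/4}$. Let $n$ be the first of $n',2n',4n',\dots$ such that $r_{2n}\ge n^{-2/3}$. Such an $n$ exists, since otherwise $r_j=O(j^{-2/3})$. If $n\ne n'$, then $r_n<(n/2)^{-2/3}$. In either case $r_n\le\varepsilon n^{-1/4}$, provided $n'$ is large.

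The interval $[n,2n]$ contains $q=\lfloor n^{1/6}\rfloor$ disjoint intervals of $\lfloor n^{5/6}\rfloor$ indices each. Since $r_n/r_{2n}\le n$, the parameters vary by a factor of at most $n^{1/q}$ on one of them. Let $m-1$ be its last index, and put $\rho=r_{m-1}$. Letting $\varepsilon\to0$, we obtain a sequence of indices $m\to\infty$ along which

$$\rho\ge m^{-2/3},\qquad m^{1/4}\rho\to0,\qquad\max_{m-m^{5/6}/3\le j<m}|r_j/\rho-1|\to0.\tag{3.2}$$

Third, we construct a small stage starting at a given index $n_0$. Put

$$\gamma=\min\{m^{-1/2},\rho\},\qquad\omega=\max\{m^{-1/12},(\rho^2/\gamma)^{1/2}\}.$$

By (3.2), $\omega\to0$ and $\omega\gamma\ge m^{-3/4}$. The stage consists of one block, with $\mathcal I=[n_0,m)$ and $N=\lceil(\omega\gamma m)^2\rceil$. Since $\tau\asymp m$, we have $v\asymp\omega\gamma$. Therefore

$$mv^2\to0,\qquad v/\rho\to0,\qquad\rho^2/v\to0,\qquad vm^{5/6}\ge m^{1/12}/C.\tag{3.3}$$

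There are no gates, so $\Gamma=0$. Also $\|A\|\le3v/\rho$ and $\|B\|\le\delta(N+1)+3v\le C(mv^2+v)$.

It remains to estimate the last sum in (2.6). By (2.5) and (3.2), the indices $n\ge m-m^{5/6}/3$ contribute at most $C(\rho^2/v+\rho)+o(1)$. The other indices contribute at most $Cm\rho^{-1}\exp(-m^{1/12}/C)$. Thus the size tends to zero, and Lemma 2.6 applies. □

**Corollary 3.3.**

(i) *A nonincreasing sequence with $r_n-r_{n+1}=O(r_n/n)$ is admissible if and only if $\liminf_nn^{1/4}r_n>0$. In particular, for $\theta>0$, the sequence $n^{-\theta}$ is admissible if and only if $\theta\le1/4$.*

(ii) *For every positive sequence $\omega_n\to\infty$, there is an inadmissible sequence with $|r_{n+1}^{-4}-r_n^{-4}|\le\omega_{n+1}$ for all $n$.*

*Proof.* (i) Necessity is Theorem 3.2. Conversely, $r_{n+1}^{-4}-r_n^{-4}=O(r_n^{-4}/n)=O(1)$, so Theorem 3.1 applies.

(ii) Apply Theorem 3.2 to $r_n=(\omega_1+\dots+\omega_n)^{-1/4}$. □

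The next result shows that admissibility is not preserved under passage to a comparable sequence, even a larger nonincreasing one.

**Theorem 3.4.** *Let $\theta>0$, and let $r_n=2^{-\theta j}$ for $2^j\le n<2^{j+1}$. Then $\{r_n\}$ is admissible if and only if $\theta\le1/8$. For $1/8<\theta\le1/2$, there is a divergent example for every $\{\alpha_n\}$ satisfying* (C1).

*Proof.* First, let $\theta\le1/8$, and consider an exact orbit. By (2.3), $w_n$ is nonincreasing on each dyadic interval. Let $m=2^j$. Square summability gives $w_{m-1}=o(m^{-1/2})$, and then (2.2) gives $d_{m-1}=o(m^{-1/4})$. By (2.3),

$$w_m\le2w_{m-1}+d_{m-1}=o(m^{-1/4}).$$

Using (2.2) again, we find $\max_{m\le n<2m}d_n=o(m^{-1/8})$. Hence $d_n/r_n\to0$, and Lemma 2.4 applies.

Second, the case $\theta>1/4$ is covered by Theorem 3.2. So let $1/8<\theta\le1/4$, and fix $\varepsilon$ with $0<3\varepsilon<4\theta-1/2$. Note that $\varepsilon<\theta$ and $\varepsilon<1/6$. Below, constants may also depend on $\theta$.

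Given $n_0$, let $m=2^j\to\infty$ and $\rho=m^{-\theta}$. Form a stage from the following two blocks.

- The first has $\mathcal I=[n_0,m)$ and $N=\lceil m^{1-2\varepsilon}\rceil$. Its speed is $v_0\asymp m^{-1/2-\varepsilon}$.
- The second has $\mathcal I=[m,m+\lceil m^{2\theta-\varepsilon}\rceil)$ and $N=4$. Its speed is $v_1\asymp m^{\varepsilon-2\theta}$.

For the gate take $c=2^\theta\rho$ and $c'=\rho$. Then

$$\|\Gamma\|\asymp\|A\|\asymp v_1/\rho\asymp m^{\varepsilon-\theta}.$$

Both $\|B\|$ and $\sum(v+|\mathcal I|v^2)$ are $O(m^{-2\varepsilon}+v_1)$. The last sum in (2.6) is $O(\rho^2/v_1+\rho)=O(m^{-\varepsilon})$.

Third, we estimate the terms of (2.6) containing $\Gamma$. On the second block they total

$$O\big(v_1^{-1}(\rho^2\|\Gamma\|^2+\rho\|\Gamma\|v_1)\big)=O(v_1).$$

The gate meets the first block only at its last site. There Lemma 2.5(i) gives

$$\|\Gamma^2z_n\|\le C\|\Gamma\|^2\varphi_n,\qquad\|\Gamma(z_n'-z_n)\|\le C\|\Gamma\|v_0\varphi_n.$$

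For $m/2\le n<m$ we have $r_n=2^\theta\rho$. By (2.5), these indices contribute

$$O(v_1^2/v_0+v_1)=O\big(m^{1/2+3\varepsilon-4\theta}+v_1\big).$$

The indices $n<m/2$ contribute $O\big(m\exp(-m^{1/2-\varepsilon}/C)\big)$. The size therefore tends to zero, and Lemma 2.6 applies. □

In this proof, one decrease of $r_n$ raised the speed of the orbit from $v_0$ to $v_1$. Repeating the effect shows that no lower bound tending to zero can replace (3.1).

**Theorem 3.5.** *Let $\{\alpha_n\}$ satisfy* (C1), *and let $\{\psi_n\}$ be any positive sequence tending to zero. There is a nonincreasing sequence $\{r_n\}$ with $r_n\ge\psi_n$ and $r_{n+1}/r_n\to1$ for which a divergent example exists.*

*Proof.* Replacing $\psi_n$ by $\sup_{j\ge n}\psi_j$, we may assume that $\{\psi_n\}$ is nonincreasing. Put $r_0=R=\psi_1$ and $\psi_0=\psi_1$. We construct the stages and the parameters together. Suppose both are defined before the index $n_0$ at which stage $k$ is to begin.

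First, we define the blocks. Take a small $\rho\le r_{n_0-1}/2$ and a large integer $J$. Use blocks numbered $i=0,\dots,J$, with

$$|\mathcal I_i|=8^{J-i}\lceil\rho^{-3/2}\rceil.$$

Let $N=1$ for $i<J$ and $N=4$ for $i=J$. The speeds satisfy $v_i\asymp8^{i-J}\rho^{3/2}$, with constants depending only on $\beta$. Put

$$l_i=4^{i-J}\rho^{1/4}\quad(0\le i\le J),\qquad c_J=\rho,\qquad c_{i-1}=c_i+v_i/l_i\quad(1\le i\le J).$$

Since $v_i/l_i\le C2^{i-J}\rho^{5/4}$, we have $c_0\le\rho+C\rho^{5/4}\le2\rho$ for small $\rho$.

Second, we define the parameters. Let

$$\tilde r_{n_0-1}=r_{n_0-1},\qquad\tilde r_n=\max\Big\{\psi_n,\frac k{k+1}\tilde r_{n-1}\Big\}\quad(n\ge n_0).$$

This sequence is nonincreasing, tends to zero, and does not depend on $J$. Set $r_n=\max\{c_0,\tilde r_n\}$ on $\mathcal I_0$, and $r_n=c_i$ on $\mathcal I_i$ for $i\ge1$.

For large $J$, we have $\tilde r_n\le\rho$ at the last index of $\mathcal I_0$. Then, throughout the stage,

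$$\psi_n\le r_n\le r_{n-1},\qquad\frac{r_n}{r_{n-1}}\ge\min\Big\{\frac k{k+1},\,1-C\rho^{1/4}\Big\}.\tag{3.4}$$

For the gate of block $i\ge1$ take $c=c_{i-1}$ and $c'=c_i$. Its weight is then $l_i(c_{i-1}-r)$.

Third, we estimate the size. Summing geometric series gives

$$\|A\|+\|B\|\le C\rho^{1/4},\qquad\sum_i\big(v_i+|\mathcal I_i|v_i^2\big)\le C\rho^{3/2}.$$

The last sum in (2.6) is at most $C(\rho^2/v_J+\rho)\le C\rho^{1/2}$.

For $n\in\mathcal I_i$, only gates with numbers at most $i+2$ affect $\Gamma^2z_n$ and $\Gamma(z_n'-z_n)$. Hence

$$\|\Gamma^2z_n\|\le Cl_i^2,\qquad\|\Gamma(z_n'-z_n)\|\le Cl_iv_i.$$

A block $i\ge1$ therefore contributes at most

$$C|\mathcal I_i|\big(\rho^2l_i^2+\rho\,l_iv_i\big)\le C2^{i-J}\rho$$

to the terms containing $\Gamma$. On block $0$ we use only $r_n\le R$, and obtain the bound $C(|\mathcal I_0|l_0^2+l_0)\le C2^{-J}/\rho$.

Altogether, the size is at most $C(\rho^{1/4}+2^{-J}/\rho)$. It can be made arbitrarily small by choosing first $\rho$ and then $J$. Lemma 2.6 gives a divergent example, and (3.4) gives the stated properties of $\{r_n\}$. □

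**Remark 3.6.** For $\sum r_n^2=\infty$, these failures require infinite dimension. Indeed, Lemma 2.3 then gives $\liminf_nd_n/r_n=0$ along every exact orbit. The proof of Lemma 2.4 produces a weak cluster point $p\in\Omega$. If $\dim H<\infty$, the monotonicity of $\|x_n-p\|$ forces $x_n\to p$, and the error term is handled as in that lemma.

The first step in the proof of Theorem 3.2 shows that $\sum r_n^2=\infty$ is also necessary when $\dim H\ge2$. Thus, in finite dimension at least two, both $n^{-\theta}$ and its dyadic version have critical exponent $1/2$.

Condition (3.1) is not necessary for admissibility, as Theorem 3.4 shows. We do not obtain a description of all admissible sequences.
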